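# Switched systems that contract in only one norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contraction test of Fiore, Hogan and di Bernardo for bimodal Filippov systems may be applied in any norm. For smooth systems with bounded Jacobian, polyhedral or polynomial norms always suffice. We show that for switched systems they do not. Every norm on the plane and every $\ell_p$ norm on $\mathbb R^n$, $1\le p\le\infty$, is, up to scale, the only norm in which some system with smooth modes passes the test at any positive rate. For systems with bounded Jacobians and unique forward solutions, the test is also necessary for incremental exponential stability that is uniform over all additive inputs. We give explicit examples, including a planar cubic system whose only norm is transcendental. In these examples, any state-dependent metric that is nonincreasing for inputs of amplitude $U$ agrees with a multiple of the distinguished norm, at a specified point, within a factor $1+O(1/U)$. Finally, an analytic system with connected switching manifold that passes the test does so in a polyhedral norm exactly when the manifold is a hyperplane or the jump has constant direction.

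*Keywords:* contraction theory, incremental stability, Filippov systems, matrix measures

## 1 Introduction

Contraction theory deduces that trajectories converge to one another from a bound on a matrix measure of the Jacobian (Lohmiller and Slotine, 1998; Russo et al., 2010). The bound depends on a norm, and finding that norm is usually the main task.

For discontinuous piecewise affine (PWA) systems, Pavlov et al. (2007) gave conditions in Euclidean norms. Fiore et al. (2016, Theorem 6) gave a test for nonlinear bimodal Filippov systems in an arbitrary norm: both modes must contract, and a rank-one matrix built from the jump of the vector field must have measure zero. Related conditions are available for hybrid systems without sliding (Burden et al., 2018) and for several switching manifolds (Liu et al., 2025).

Must one really search over all norms? For smooth systems with bounded Jacobian the answer is no. Polyhedral and polynomial norms suffice, at an arbitrarily small cost in the rate. This is the theory of universal classes of Lyapunov functions (Molchanov and Pyatnitskiy, 1989; Mason et al., 2006, 2022), on which linear programming and sum-of-squares methods rest. A Lyapunov norm can be unique at the exact critical rate (Morris, 2010), but that uniqueness disappears when the rate is lowered.

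In this paper we show that a discontinuity can single out one norm at all positive rates. We call such a norm *indispensable*. For systems with bounded Jacobians and unique forward solutions, we prove the following.

- The test is necessary for incremental exponential stability that is uniform over all additive inputs (Theorem 1).
- A norm is indispensable exactly when it is determined by its norm-one projections onto hyperplanes (Theorem 2). All planar norms, all $\ell_p$ norms, and an infinite-dimensional family in every dimension have this property (Theorem 3).
- In explicit examples, state-dependent metrics do not remove the obstruction. Riemannian metrics fail above a finite input amplitude $U$, and polyhedral metrics need at least a constant times $U^{(n-1)/2}$ facets (Theorem 4).
- For analytic systems with connected switching manifold, we determine exactly when polyhedral norms suffice (Theorem 5). For bimodal PWA systems, polynomial norms suffice too.

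The mechanism is that a slowly turning family of projections moves a vector without loss, as in the adiabatic transport of Kato (1950). Norms that make oblique projections nonexpansive also appear in the Skorokhod problem (Dupuis and Ishii, 1991). In dimension at least three, only Euclidean norms have norm-one projections onto all hyperplanes (Kakutani, 1939). For $\ell_p$ we therefore use the known projections that act on two coordinates (see Beauzamy and Maurey, 1977).

## 2 Mathematical preliminaries and background

### 2.1 Matrix measures

Throughout, $n\ge2$ and $|\cdot|$ is the Euclidean norm. A norm $N$ has operator norm $\|\cdot\|_N$ and matrix measure
$$\mu_N(A)=\inf_{\tau>0}\frac{\|I+\tau A\|_N-1}{\tau}.$$
The measure is convex and positively homogeneous, and $\mu_N(A)\le a$ if and only if $\|e^{tA}\|_N\le e^{at}$ for all $t\ge0$. Also (Lumer, 1961)
$$\mu_N(A)=\sup_{N(v)=1}D^+N(v;Av),$$
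where $D^+N(v;w)$ is the one-sided derivative of $N$ at $v$ in the direction $w$.

A *hyperplane projection* is a matrix $P=I-bh^T$ with $h^Tb=1$. Let $\mathcal P(N)$ be the set of those with $\|P\|_N=1$. Thus $P\in\mathcal P(N)$ means that, on every line parallel to $b$, the norm is minimal where the line meets $\ker h^T$.

**Lemma 1.** *For $d,h\neq0$, we have $\mu_N(dh^T)=0$ if and only if $h^Td<0$ and $P=I-dh^T/(h^Td)$ belongs to $\mathcal P(N)$.*

*Proof.* The matrix has a zero eigenvalue, so its measure is nonnegative. It vanishes exactly when $\|e^{tdh^T}\|_N\le1$ for all $t\ge0$. Put $a=h^Td$. If $a\ge0$, the exponential is unbounded. If $a<0$, it equals $e^{at}I+(1-e^{at})P$. ∎

The next lemma is the standard reason why any dense family of norms suffices for smooth systems.

**Lemma 2.** *Let $\mu_N(A)\le-c$ on a bounded set of matrices, and let $c'<c$. There is $\epsilon>0$ such that $\mu_M(A)\le-c'$ on this set for every norm $M$ with $(1-\epsilon)N\le M\le(1+\epsilon)N$.*

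*Proof.* Uniformly on the set, $\|I+\tau A\|_N\le e^{-c\tau}+O(\tau^2)$. Fix $\tau>0$ for which this bound is less than $1-c'\tau$. For small $\epsilon$, we then have $\|I+\tau A\|_M\le1-c'\tau$. ∎

### 2.2 Filippov systems and incremental stability

We consider
$$\dot x=f(x)+u(t),\qquad f=f^\pm\ \text{ on }\ \mathcal S^\pm=\{\pm H>0\},\tag{1}$$
where the input $u(t)\in\mathbb R^n$ is piecewise continuous. The switching manifold is $\Sigma=\{H=0\}$ and the jump is $\Delta f=f^+-f^-$. Solutions are understood in the sense of Filippov. The following assumption is in force throughout.

**Assumption 1.** $H$ is smooth with regular value $0$. The modes $f^\pm$ are $C^1$ on $\mathbb R^n$ with bounded Jacobians. For every input, solutions are unique in forward time.

Forward uniqueness holds if $\nabla H\,\Delta f<0$ on $\Sigma$. It also holds if, near each point, $\langle x-y,f(x)-f(y)\rangle\le L|x-y|^2$ for $x,y\notin\Sigma$, for some inner product and some $L$ (Filippov, 1988, §10, Theorems 1 and 2).

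**Definition 1.** A norm $N$ is a *certificate* with rate $c>0$ if
$$\mu_N(Df^\pm(x))\le-c\qquad\forall x\in\bar{\mathcal S}^\pm,\tag{2}$$
$$\mu_N(\Delta f(x)\nabla H(x))=0\qquad\forall x\in\Sigma.\tag{3}$$

These are the conditions of Fiore et al. (2016). Where $\Delta f(x)\ne0$, Lemma 1 turns (3) into
$$\nabla H(x)\Delta f(x)<0,\qquad P(x):=I-\frac{\Delta f(x)\nabla H(x)}{\nabla H(x)\Delta f(x)}\in\mathcal P(N).$$

**Definition 2.** System (1) is *uniformly incrementally stable with rate $c>0$* if there is $K$ such that
$$|x(t)-y(t)|\le Ke^{-ct}|x(0)-y(0)|,\qquad t\ge0,$$
for every input and every two solutions with that input.

### 2.3 Regularization and a converse theorem

The sufficiency part of the next theorem is due to Fiore et al. for $u=0$. We include a proof that covers inputs. Necessity is close to two earlier results. Duvall and Sontag (2023) showed that a Riemannian metric valid for all additive inputs is constant. Burden et al. (2018) showed that infinitesimal conditions are necessary in a fixed metric, in the absence of sliding.

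**Theorem 1.** *System (1) is uniformly incrementally stable with rate $c$ if and only if it has a certificate with rate $c$.*

*Proof.* *Sufficiency.* Convolve $f$ with a nonnegative mollifier $\rho_\varepsilon$. The resulting field has Jacobian
$$Df_\varepsilon(x)=\int\rho_\varepsilon(x-y)Df(y)\,dy+\int_\Sigma\rho_\varepsilon(x-y)\frac{\Delta f(y)\nabla H(y)}{|\nabla H(y)|}\,dS(y).$$
Hence $\mu_N(Df_\varepsilon)\le-c$, and solutions of $\dot x=f_\varepsilon(x)+u$ satisfy
$$N(x(t)-y(t))\le e^{-ct}N(x(0)-y(0)).\tag{4}$$
As $\varepsilon\to0$, subsequences converge locally uniformly to Filippov solutions (Filippov, 1988, §7). By uniqueness, (4) holds for all solutions of (1).

*Necessity.* Let $W(v)$ be the supremum of $e^{ct}|x(t)-y(t)|$ over all $t\ge0$, all inputs, and all pairs of solutions with $x(0)-y(0)=v$. Then $W$ is even and $|v|\le W(v)\le K|v|$. Inserting a third solution shows that $W$ is subadditive, hence $K$-Lipschitz.

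A constant input $a/\tau$, applied for time $\tau$, translates both states by $a+O(\tau)$. Any pair of solutions can therefore be continued, up to an error $O(\tau)$, by any other pair that starts with the current difference. Letting $\tau\to0$ gives
$$W(x(t)-y(t))\le e^{-ct}W(x(0)-y(0)).\tag{5}$$

The $K$-Lipschitz functions $2^kW(2^{-k}v)$ increase with $k$ and converge locally uniformly to a function $N$. It is even and subadditive, and $N(2v)=2N(v)\ge2|v|$. It is therefore convex and homogeneous, so it is a norm. Moreover $W(v)=N(v)+o(|v|)$ as $v\to0$. Cut the segment from $y(0)$ to $x(0)$ into $2^k$ equal parts, apply (5) to each part, and sum. Letting $k\to\infty$ gives (4).

Differentiating (4) at $t=0$, with $u=0$ and $x,y\notin\Sigma$, yields
$$D^+N(x-y;f(x)-f(y))\le-cN(x-y).$$
Taking $x=y+sv$ and $s\to0^+$ gives (2). Now let $q\in\Sigma$ and $\nabla H(q)v>0$. Taking $x=q+sv$ and $y=q-sv$ gives $D^+N(v;\Delta f(q))\le0$. Since $N$ is even, $D^+N(v;\Delta f(q)\nabla H(q)v)\le0$ for every $v$. This proves (3), because the measure in (3) cannot be negative. ∎

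## 3 Indispensable norms

This section contains the main results. Theorem 2 reduces the question to convex geometry, and Theorem 3 supplies the norms.

**Definition 3.** A norm $N$ is *indispensable* if some system (1) has $N$ as a certificate, and every certificate of that system, with any positive rate, is a multiple of $N$.

**Theorem 2.** *For a norm $N$ on $\mathbb R^n$, the following are equivalent.*

*(a) $N$ is indispensable.*

*(b) Every norm $M$ with $\mathcal P(N)\subseteq\mathcal P(M)$ is a multiple of $N$.*

*(c) For every $\delta>0$ there are $H$ and $g$ of class $C^\infty$, with $N(g)\le\delta$ and $\|Dg\|_N\le\delta$, that have the following property. For every $C^1$ field $f_0$ with bounded Jacobian, the system with $f^+=f_0$ and $f^-=f_0+g$ satisfies Assumption 1, and (3) holds exactly for the multiples of $N$.*

*Proof.* (a)⇒(b). Take a system as in Definition 3, and let $\mathcal P(N)\subseteq\mathcal P(M)$. Every $P(x)$ is nonexpansive for $N+\epsilon M$. By Lemma 2, this norm is a certificate for small $\epsilon>0$. Hence $M$ is a multiple of $N$.

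(b)⇒(c). Let $P_k=I-b_kh_k^T$, $k\ge1$, be dense in $\mathcal P(N)$, which is nonempty by (b). In the unit ball centred at $4ke_1$, place a smooth convex body whose boundary has a flat piece with outward normal along $h_k$. Choose $H$ negative inside these bodies and positive outside, with regular value $0$.

Let $\chi_k\ge0$ be a smooth function that is positive at a point of the $k$th flat piece. Take its support in a small ball within which $\Sigma$ is flat. Put
$$g=\sum_k\delta_k\chi_kb_k,$$
with $\delta_k>0$ small enough for the required bounds.

In the $k$th small ball, use an inner product for which $\langle v,b_k\rangle=h_k^Tv$. For $x\in\mathcal S^+$ and $y\in\mathcal S^-$ in that ball,
$$\langle x-y,-g(y)\rangle=-\delta_k\chi_k(y)\,h_k^T(x-y)\le0.$$
So $f$ is one-sided Lipschitz there. Away from the supports it is locally Lipschitz. Solutions are therefore unique in forward time.

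The nonzero matrices $\Delta f\,\nabla H$ are positive multiples of the matrices $-b_kh_k^T$, and every $k$ occurs. By Lemma 1 and density, (3) holds for $M$ exactly when $\mathcal P(N)\subseteq\mathcal P(M)$. Now apply (b).

(c)⇒(a). Take $f_0(x)=-x$ and $\delta=1/2$. ∎

**Remark 1.** By Theorem 1, the system in (c) is uniformly incrementally stable with rate $c$ if and only if (2) holds *in the prescribed norm $N$*. For $f_0(x)=Ax$, the condition $\mu_N(A)\le-c$ is necessary and $\mu_N(A)\le-c-\delta$ is sufficient. An arbitrarily small discontinuous term thus makes the matrix measure the true rate, up to $\delta$, however large the constant $K$ is allowed to be.

To verify (b) we use the following lemma. Write vectors as $(z,y)\in\mathbb R^2\times\mathbb R^{n-2}$, and let $N_0$ be a planar norm. If $N_0(w)=1$ and $\ell$ is a linear form with $\ell(w)=1$ and $\ell\le N_0$, define the hyperplane projection
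$$P_{w,\ell}(z,y)=(\ell(z)w,\,y).$$

**Lemma 3.** *All the $P_{w,\ell}$ belong to $\mathcal P(M)$ if and only if $M(z,y)$ depends on $z$ only through $N_0(z)$.*

*Proof.* Suppose $M$ has this form. Then it is convex and even in $z$, so it is nondecreasing in $N_0(z)$. Since $|\ell(z)|\le N_0(z)$, each $P_{w,\ell}$ is nonexpansive.

Conversely, let $\gamma$ be a Lipschitz parametrization of the unit circle of $N_0$. Fix $r>0$ and $y$, and put $\phi(s)=M(r\gamma(s),y)$. Let $s$ be a point where $\gamma$ and $\phi$ are differentiable, and let $\ell$ support the circle at $w=\gamma(s)$. The function $\ell\circ\gamma$ has a maximum at $s$, so $\ell(\gamma(s'))=1+o(|s'-s|)$. Applying $P_{w,\ell}$ gives
$$\phi(s')\ge M\big(r\,\ell(\gamma(s'))\,\gamma(s),\,y\big)=\phi(s)+o(|s'-s|).$$
This holds on both sides of $s$, so $\phi'(s)=0$. A Lipschitz function whose derivative vanishes almost everywhere is constant. ∎

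**Theorem 3.** *The following norms are indispensable:*

*(i) every norm on $\mathbb R^2$;*

*(ii) the $\ell_p$ norm on $\mathbb R^n$, for every $n\ge2$ and $1\le p\le\infty$;*

*(iii) for $n\ge3$, every norm $N(z,y)=\max\{N_0(z),|y|_\infty\}$ such that the unit circle of $N_0$ contains a segment.*

*Proof.* Let $\mathcal P(N)\subseteq\mathcal P(M)$. By Theorem 2, we must show that $M$ is a multiple of $N$.

(i) This is Lemma 3 with $n=2$.

(ii) Apply Lemma 3 to the coordinates $(x_1,x_j)$. Replacing them by $(|(x_1,x_j)|_p,0)$ does not change $M$. Doing so for $j=2,\dots,n$ gives $M(x)=|x|_pM(e_1)$.

(iii) By Lemma 3, $M$ depends on $z$ only through $N_0(z)$. Let $[w-d,w+d]$, $d\ne0$, be a maximal segment of the unit circle of $N_0$. Write $z=\alpha w+\beta d$, so that $|\alpha|\le N_0(z)$. Consider the hyperplane projections

- $F_j^\pm$, which replace $\beta$ by $\pm y_j$;
- $G_j^\pm$, which replace $y_j$ by $\pm\alpha$.

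They belong to $\mathcal P(N)$. For $F_j^\pm$, this is because the parallelogram with vertices $\pm w\pm d$ lies in the unit ball of $N_0$.

Let $N(z,y)=1$. We claim that $M(z,y)\ge M(w,y)$. If $N_0(z)=1$, equality holds. Otherwise $|y_j|=1$ for some $j$. Put $r_0=N_0(z)$ and $r_{k+1}=N_0(r_kw+d)$. Applying $F_j^\pm$ with the appropriate sign gives
$$M(r_kw,y)\ge M(r_kw+d,y)=M(r_{k+1}w,y).$$
Maximality of the segment gives $r<N_0(rw+d)\le1$ for $0\le r<1$. Hence $r_k\to1$, and the claim follows.

Applying the maps $G_j^\pm$ now gives $M(z,y)\ge M(w,\sigma)$ for every sign vector $\sigma$. On the unit sphere of $N$, the norm $M$ is therefore at least its maximum over
$$\mathcal E=\{N_0=1\}\times\{\pm1\}^{n-2}.$$
The unit ball of $N$ is the convex hull of $\mathcal E$, so $M$ is also at most this maximum. ∎

**Remark 2.** A family of norms that contains a certificate for every system passing the test must contain all these norms, up to scale. By a linear change of variables, it must also contain their weighted versions. Statement (i) does not extend to $n\ge3$, where $\mathcal P(N)$ is empty for an open dense set of norms (Bosznay and Garay, 1986).

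The systems constructed in Theorem 2 have an unbounded switching manifold, and their jump vanishes on part of it. We next show that uniqueness also occurs without these features. Let $R(z_1,z_2)=(-z_2,z_1)$.

**Proposition 1.** *Let $n=2$. If $\Sigma$ contains a closed curve on which $\Delta f\neq0$, then (3) holds for at most one norm, up to scale.*

*In particular, let $H=|x|^2-1$. Suppose that at $z=(\cos\theta,\sin\theta)$ the jump is a positive multiple of $-(z+m(\theta)Rz)$. Then such a norm exists if and only if $m$ has period $\pi$, has mean zero, and satisfies $1+m^2+m'\ge0$. It is given by $N(Rz)=\exp\int_0^\theta m$.*

*Proof.* Every $v\ne0$ is tangent to the curve at some point $x$. If $N$ satisfies (3) and is differentiable at $v$, Lemma 1 gives $\nabla N(v)\Delta f(x)=0$. Also $\nabla N(v)v=N(v)$. As $v$ and $\Delta f(x)$ are independent, $\nabla\log N$ is determined almost everywhere. This proves uniqueness.

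For the circle, put $k(\theta)=\log N(Rz)$. The two equations reduce to $k'=m$. The positively homogeneous function defined by $k$ is even exactly when $k$ has period $\pi$. It is convex exactly when $(e^k)''+e^k\ge0$. When both conditions hold, it satisfies (3) by Lemma 1. ∎

Our two examples have a common form. For $j=2,\dots,n$, put $z_j(x)=(x_1-4(j-2),\,x_j)$, and let $E_j$ embed $\mathbb R^2$ as the coordinates $1$ and $j$. Consider
$$\dot x=-x+u+\begin{cases}\delta E_j\,g(z_j(x))&\text{if }|z_j(x)|<1\text{ for some }j,\\0&\text{otherwise.}\end{cases}\tag{6}$$
The switching manifold consists of $n-1$ disjoint round cylinders, and $H=\prod_j(|z_j|^2-1)$. The inner mode is extended outside the cylinders by cutoffs. In both examples there is a planar norm $N_0$, of class $C^1$ away from the origin, such that
$$z^Tg(z)>0,\qquad\nabla N_0(Rz)\,g(z)=0\qquad\text{for }|z|=1.\tag{7}$$
The first inequality gives forward uniqueness. By the second relation, the projections $P(x)$ on the $j$th cylinder are exactly the maps $P_{w,\ell}$ in the coordinates $1$ and $j$.

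**Example 1.** Let $n=2$, $\delta=1/6$ and
$$g(z)=\big(z_1-\tfrac12z_1z_2^2,\ z_2+\tfrac12z_1^2z_2\big).$$
Here $m=\frac14\sin2\theta$. By Proposition 1, the only norm satisfying (3) is, up to scale,
$$N(v)=N_0(v)=|v|\exp\frac{v_1^2-v_2^2}{8|v|^2}.$$
On the unit disc, the Euclidean operator norm of $Dg$ is at most $2$. Hence $\|Dg\|_N\le2e^{1/4}<3$, and $N$ is a certificate with rate $1/2$.

This norm is not semialgebraic, since the exponential is not semialgebraic on any interval. Thus a cubic system that switches on a circle can be contracting and yet have no polyhedral, polynomial or piecewise quadratic certificate.

**Example 2.** Let $n\ge2$, $2\le p<\infty$, $\delta=1/(2p-2)$ and
$$g(z)=\big(|z_1|^{p-2}z_1,\ |z_2|^{p-2}z_2\big).$$
Then (7) holds with $N_0=|\cdot|_p$. The Jacobians are diagonal, with diagonal entries at most $-1/2$. So $N=|\cdot|_p$ is a certificate with rate $1/2$. By Lemma 3 and the proof of Theorem 3(ii), there is no other, up to scale.

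### 3.1 A lower bound for state-dependent metrics

One might hope to avoid these norms by letting the metric depend on the state (Forni and Sepulchre, 2014) and bounding the input.

Call a function $W(x,y)$ *valid for amplitude $U$* if it is nonincreasing along every pair of solutions with a common input satisfying $|u|\le U$. Put $x^*=(0,2,\dots,2)$. We suppose only that
$$W(x^*+v,x^*)=F(v)+o(|v|)\tag{8}$$
for some norm $F$. This holds for the distance of any continuous Riemannian or reversible Finsler metric.

**Theorem 4.** *For each system in Examples 1 and 2 there is $C>0$ with the following property. If $U\ge C$, and $W$ is valid for amplitude $U$ and satisfies (8), then*
$$\lambda N\le F\le e^{C/U}\lambda N\quad\text{for some }\lambda>0.\tag{9}$$
*Consequently:*

*(i) in Example 1, and in Example 2 with $p>2$, $F$ cannot be Euclidean once $U$ is large enough;*

*(ii) in Example 2, if $F$ is polyhedral, its unit ball has at least $a\,U^{(n-1)/2}$ facets, where $a=a(n,p)>0$.*

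*Proof.* Fix $0<T\le1$ and vectors $v,w$ with $N(v)=N(w)=1$. For small $s>0$ we construct two solutions with a common input such that
$$y(0)=y(T)=x^*,\qquad x(0)=x^*+sv,\qquad x(T)=x^*+se^{-T}w.$$

*The path of the difference.* As in Theorem 3(ii), $v$ can be joined to $w$ by at most $2n-2$ moves. Each move changes only the coordinates $1$ and $j$, along a circle of $N_0$ with some radius $r>0$. Parametrize such a move by
$$\gamma(t)=\frac{r\,Rz(t)}{N_0(Rz(t))},\qquad|z(t)|=1,\qquad\dot z=\omega Rz,\quad\omega\ge0,$$
where $z$ makes less than one full turn. By (7), $\dot\gamma=-\kappa g(z)$ for a scalar function $\kappa$. Differentiating $z^T\gamma=0$ gives
$$\kappa\,z^Tg(z)=\frac{\omega r}{N_0(Rz)},$$
so $\kappa\ge0$.

*The path of $y$.* For each move, let $y$ make the following round trip in the plane $x^*+\operatorname{ran}E_j$.

1. Starting at $x^*$, travel within $\{|z_j|\ge2\}$ and then radially inward, until $z_j(y)$ is the initial value of $z$.
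2. Follow the cylinder, with $z_j(y(t))=z(t)$.
3. Travel radially out to $|z_j|=2$, and return to $x^*$ within $\{|z_j|\ge2\}$.

In this plane $|z_k|\ge2$ for all $k\ne j$. Let $V(t)$ perform the move during step 2 and be constant otherwise. The total length of the trips is bounded in terms of $n$, so they can be completed in time $T$ with $|\dot y|=O(1/T)$.

*The input.* Put
$$x(t)=y(t)+se^{-t}V(t),\qquad u=\dot x+x.$$
For small $s$, the point $x(t)$ lies strictly outside all the cylinders. Indeed, on the radial and circular parts, the displacement $z_j(x)-z_j(y)$ is nonzero and perpendicular to $z_j(y)$. In all other cases $y$ is at distance at least $1$ from the cylinder concerned. Hence $x$ solves (6).

During steps 1 and 3 we have $\dot y=-y+u$. During step 2,
$$\dot y=-y+u+se^{-t}\kappa\,E_jg(z_j(y)).$$
For small $s$ we have $0\le se^{-t}\kappa\le\delta$, so this is a Filippov sliding motion. Thus $y$ also solves (6). Finally, for small $s$,
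$$|u|=|\dot y+y+se^{-t}\dot V|\le C/T,$$
where $C$ is independent of $v$, $w$ and $T$.

*Conclusion.* Take $T=C/U$. Validity of $W$ and (8) give $e^{-T}F(w)\le F(v)$ as $s\to0$. This proves (9). Statement (i) follows because the Euclidean norms form a closed set of norms, and $N$ is not among them.

For (ii), take $\lambda=1$ and write $F=\max_i\ell_i$, with one linear form per facet. Fix a compact patch of the unit sphere of $N$ inside the open positive orthant. The patch is covered by the sets $\{\ell_i\ge1\}$. If two of its points $v,w$ lie in the same set, (9) gives $N(\frac{v+w}2)\ge e^{-C/U}$. Strong convexity of $N^p$ on the convex hull of the patch then gives $|v-w|=O(U^{-1/2})$. Covering an $(n-1)$-dimensional patch by sets of this diameter takes at least $aU^{(n-1)/2}$ of them. ∎

**Remark 3.** The order $1/U$ in (9) is optimal. Let $M$ be a norm that is not a multiple of $N$. Let $\chi\ge0$ be a smooth function with $\chi(x^*)=1$, supported within distance $1/2$ of $x^*$. When $x$ is in this support, $|\dot x|=O(1+U)$ and $|\dot x-\dot y|=O(|x-y|)$. By (4), the function
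$$W(x,y)=N(x-y)+\frac{\eta}{U}\,\chi(x)M(x-y)$$
is valid for amplitude $U\ge1$, for a small constant $\eta>0$ independent of $U$. Its norm at $x^*$ is $F=N+\eta M/U$.

## 4 Application to analytic and PWA systems

We now determine when polyhedral norms, which include the weighted $\ell_1$ and $\ell_\infty$ norms, are enough.

**Theorem 5.** *Let system (1) have a certificate with rate $c$.*

*(i) If $\Sigma$ is a hyperplane, or if $\Delta f(\Sigma)$ lies in a line through the origin, then there is a polyhedral certificate with any rate $c'\in(0,c)$.*

*(ii) If $\Sigma$ is connected and $H$ and $\Delta f$ are real analytic, then a polyhedral certificate exists only in these two cases.*

*Proof.* (i) Let $B$ be the unit ball of the certificate. Suppose first that all the $P(x)$ have the same range $X$. Choose symmetric polytopes $B_1$ and $D\subset X$ with
$$(1-\epsilon)B\subseteq B_1\subseteq B,\qquad B\cap X\subseteq D\subseteq(1+\epsilon)B.$$
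Every $P(x)$ fixes $D$ and maps $B_1$ into $B\cap X$. Hence it maps the polytope $\operatorname{conv}(B_1\cup D)$ into itself. For small $\epsilon$, this polytope defines the required certificate by Lemma 2.

If instead the $P(x)$ have the same kernel, their transposes have the same range. Apply the same construction to the dual ball and take polars.

(ii) Let $B$ be a symmetric polytope, and let $P$ be a hyperplane projection with $PB\subseteq B$. For each vertex $w$ of $PB$, the set $B\cap P^{-1}(w)$ is a face of $B$ that contains $w$. It is either the vertex $w$ or an edge parallel to $\ker P$. Hence either $\ker P$ is parallel to an edge of $B$, or $\operatorname{ran}P$ is spanned by vertices of $B$.

It follows that $\Sigma$ is covered by finitely many closed sets of the forms
$$\{\Delta f\in\mathbb Rd\}\qquad\text{and}\qquad\{\ker\nabla H=X\}.$$
One of them has interior in $\Sigma$, and by analyticity it is all of $\Sigma$. In the second case, $\Sigma$ is open and closed in a hyperplane, so it is that hyperplane. ∎

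For PWA systems, polynomial norms are complete as well. This covers relay feedback systems.

**Proposition 2.** *Let $f^\pm(x)=A^\pm x+b^\pm$ and $H=h^Tx$. The following are equivalent:*

*(a) the system is uniformly incrementally stable with some positive rate;*

*(b) it has a polyhedral certificate;*

*(c) it has a certificate $M$ such that, for some $k$, $M^{2k}$ is a sum of $2k$th powers of linear forms.*

*Proof.* By Theorems 1 and 5, it remains to construct $M$ from a certificate $N$. Choose finitely many linear forms with $(1-\epsilon)N\le\max_i|\ell_i|\le N$.

By Lemma 1, the affine function $h^T\Delta f$ is nonpositive on $\Sigma$, so it is constant there. If the constant is zero, then $\Delta f=0$ on $\Sigma$. In that case $M^{2k}=\sum_i\ell_i^{2k}$ works for small $\epsilon$ and large $k$, by Lemma 2.

Otherwise $P(x)$ is affine and bounded on $\Sigma$, so it equals a constant $P=I-bh^T$. For $\tau>0$, put
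$$\tilde\ell_i=\ell_iP-\tau\ell_i(b)h^T,\qquad M^{2k}=\sum_i\big(\ell_i^{2k}+\tau^{-1}\tilde\ell_i^{\,2k}\big).$$
On $\Sigma$ we have $\tilde\ell_i=\ell_i$, while $\tilde\ell_i(b)=-\tau\ell_i(b)$. The derivative of the convex function $M^{2k}$ in the direction $b$ therefore vanishes on $\Sigma$. Thus $P\in\mathcal P(M)$.

For small $\tau$ we have $|\tilde\ell_i|\le(1+\epsilon)N$. For large $k$ it follows that $(1-\epsilon)N\le M\le(1+2\epsilon)N$, and Lemma 2 applies. ∎

## 5 Conclusions

Under Assumption 1, the test of Fiore et al. cannot be weakened if its conclusion is to hold uniformly over all additive inputs. Nor can its search over norms be confined to the usual computable families. Every planar norm and every $\ell_p$ norm is needed, and a cubic system already requires a transcendental norm. In our examples, state-dependent metrics must approach the same norms as the input amplitude grows. For analytic systems with connected switching manifold, polyhedral norms suffice precisely when the manifold is flat or the jump direction is constant.

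Theorems 1 and 4 use inputs that act on every state variable. We have not listed all indispensable norms for $n\ge3$. In particular, we do not know whether the weighted $\ell_p$ norms are the only smooth and strictly convex ones.
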